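# Pay Half Today: Improved Approximation Algorithms for Demand-Robust Min-Cut in Undirected and Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the demand-robust min-cut problem, edges are bought in two stages to separate a terminal, revealed between the stages, from the root of an undirected graph. Golovin, Goyal and Ravi [5] gave a $(1+\sqrt2)$-approximation, which was later improved to 2 [4, 10]. We give a deterministic 1.566-approximation for explicitly listed scenarios with arbitrary inflation factors.

Our algorithm combines two ideas. The first rounds a linear program to a chain of cuts, using potentials of minimum cost flows. The second groups the costly scenarios and buys at most half of a cut for a group in the first stage.

We also consider directed graphs and scenarios that are sets of terminals. Here the first idea alone gives an $\mathrm e/(\mathrm e-1)\approx1.582$ approximation, and we show that no smaller constant is possible for either extension unless P = NP.

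## 1 Introduction

Two-stage optimization models decisions that must begin before the requirements are known. Part of a solution is bought today, and it is completed at inflated prices once the requirements are revealed. Stochastic models minimize the expected total cost. The *demand-robust* model of Dhamdhere *et al.* [3] minimizes the total cost in the worst scenario.

For min-cut in this model, Dhamdhere *et al.* obtained an $O(\log n)$ approximation. Golovin, Goyal and Ravi [5] obtained $1+\sqrt2$ by guessing the second stage cost and cutting off every terminal that is too expensive to postpone. Polishchuk and Sysikaski [10] sharpened the analysis to a factor of 2, which also appears in the joint journal version [4]. We know of no better published factor. Khandekar *et al.* [9] showed that the problem is APX-hard. Gupta, Nagarajan and Ravi [7] gave a 17-approximation for a different undirected model, in which all terminal sets of a given size are scenarios.

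We now define the problems. We are given a graph $G=(V,E)$ with positive rational edge costs $c$, a root $r$, and an explicit list of $k$ scenarios. Scenario $i$ has a terminal set $T_i\subseteq V\setminus\{r\}$ and a rational inflation factor $\sigma_i>0$. A solution consists of edge sets $E_0,E_1,\dots,E_k$ such that $G\setminus(E_0\cup E_i)$ has no path from $T_i$ to $r$. Its cost is
$$c(E_0)+\max_i\sigma_i\,c(E_i),$$
and $\mathsf{OPT}$ denotes the minimum cost. Given $E_0$, the best $E_i$ is a minimum cut, so it suffices to specify $E_0$.

*Robust min-cut*, the problem of [5], is the case where $G$ is undirected and each $T_i$ is a singleton $\{t_i\}$. In *generalized robust min-cut*, $G$ may be directed or undirected and the sets $T_i$ are arbitrary.

### 1.1 Our Contributions

Our main result improves the factor for the original problem.

**Theorem 1.1.** *Robust min-cut (undirected graph, one terminal per scenario, arbitrary inflation factors) has a deterministic polynomial time 1.566-approximation algorithm.*

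One ingredient is a rounding procedure that, unlike the arguments in [5, 10], does not use the laminarity of minimum cuts. It therefore applies more widely.

**Theorem 1.2.** *Generalized robust min-cut with explicitly listed scenarios has a deterministic polynomial time $\mathrm e/(\mathrm e-1)$-approximation algorithm.*

Either generalization alone makes this factor best possible.

**Theorem 1.3.** *For every $\varepsilon>0$, it is NP-hard to approximate generalized robust min-cut within $\mathrm e/(\mathrm e-1)-\varepsilon$. This holds with equal inflation factors, both for undirected stars with terminal sets and for directed acyclic graphs with single terminals.*

Thus, unless P = NP, the original problem is strictly easier to approximate than either extension. The natural linear program has integrality gap $\mathrm e/(\mathrm e-1)$ even for the original problem (Section 4), so Theorem 1.1 has to compare with an integral optimum.

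We build on several earlier ideas. Guessing the second stage cost, and the laminar family of second stage cuts, come from [5]. Lemma 3.2 refines the argument of [10] that charges the boundary of a union of such cuts to the first stage edges touching the union. Averaging over a rounding threshold is a standard device (see, e.g., [11]), and flow duality has been used to round partial cuts in network interdiction [2]. Theorem 1.3 rests on a hardness result of Guruswami and Lee [8].

## 2 Generalized Robust Min-Cut

We write $\delta(W)$ for the set of edges leaving $W\subseteq V$. A *flow of scenario $i$* is a nonnegative combination $\varphi$ of paths from $T_i$ to $r$ whose load $\varphi(e)$ on each edge is at most $c(e)$. Its value is $|\varphi|$. For edge lengths $x\ge0$ and a second stage cost $C\ge0$, put $b_i=C/\sigma_i$ and consider the constraints
$$x\cdot\varphi\ \ge\ |\varphi|-b_i\qquad\text{for every $i$ and every flow $\varphi$ of scenario } i. \tag{2.1}$$
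They hold if $x$ is the indicator vector of a first stage whose second stage cost is at most $C$, because every path avoiding $E_0$ meets $E_i$.

Separating (2.1) is a minimum cost flow problem, so we can optimize over these constraints in polynomial time [6]. The same is true if $C$ is fixed and only flows up to a prescribed value are considered.

To see how we intend to round, suppose $G$ is a star centered at $r$ and each scenario is one leaf. Buying the edges with $x(e)\ge\theta$ leaves a second stage cost of at most $C/(1-\theta)$. Moreover, the cost of this purchase, integrated over $\theta$, is at most $c\cdot x$. In a general graph, (2.1) only says that the paths of a large flow are long *on average*, and a costly terminal may be at distance zero from the root. We show that a chain of cuts with the same two properties still exists.

**Lemma 2.1.** *Let $C>0$ and $0<\Theta<1$. Suppose $x\ge0$ satisfies (2.1) for all flows with $|\varphi|\le b_i/(1-\Theta)$. In polynomial time we can find $D:V\to[0,\Theta]$ with $D(r)=0$ such that the sets $W_\theta=\{v:D(v)\ge\theta\}$ have the following properties.*

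1. *For each $\theta\in(0,\Theta]$, the first stage $\delta(W_\theta)$ has second stage cost at most $C/(1-\theta)$.*
2. *$\int_0^\Theta c(\delta(W_\theta))\,d\theta\le c\cdot x$.*

**Algorithm for Generalized Robust Min-Cut**

1. Find $x\ge0$ and $C\ge0$ minimizing $c\cdot x+C$ subject to (2.1).
2. If $C=0$, return a minimum cut separating $\bigcup_iT_i$ from $r$.
3. Otherwise apply Lemma 2.1 with $\Theta=2/3$. Among the at most $|V|$ first stages $\delta(W_\theta)$, return the one of least total cost.

**Proof of Theorem 1.2.** We have $c\cdot x+C\le\mathsf{OPT}$. If $C=0$, every path from a terminal to $r$ has length at least 1. By the max-flow min-cut theorem, the returned cut then costs at most $c\cdot x$.

Otherwise, the cost $A$ of the output satisfies $A\le c(\delta(W_\theta))+C/(1-\theta)$ for all $\theta\in(0,2/3]$. Integrating over $(0,1-1/\mathrm e]$ gives $(1-1/\mathrm e)A\le c\cdot x+C$. □

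**Proof of Lemma 2.1.** For a function $p$ on the vertices and an edge $e=(u,v)$, let $\nabla_ep=\max\{0,p(u)-p(v)\}$ if $G$ is directed, and $\nabla_ep=|p(u)-p(v)|$ if it is undirected. The integral in property 2 equals $\sum_ec(e)\nabla_eD$.

*Construction.* Start with $D=0$. Call a pair $(i,\theta)$ with $\theta\in(0,\Theta]$ *violated* if the graph $G-W_\theta$ carries a flow of value $b_i/(1-\theta)$ from $T_i\setminus W_\theta$ to $r$. The set $W_\theta$ is constant on each of at most $|V|$ intervals of the form $(d,d']$. Hence, if there is a violated pair, there is one with largest $\theta$, and maximum flow computations find it.

Take such a pair and let $H=G-W_\theta$. Let $\varphi$ be an acyclic flow of scenario $i$ in $H$, of value $b_i/(1-\theta)$, that minimizes $x\cdot\varphi$. By (2.1),
$$x\cdot\varphi\ge\theta|\varphi|. \tag{2.2}$$
Regard $\varphi$ as starting at a new source $s$, joined to $T_i\setminus W_\theta$ by arcs of length zero and infinite capacity. The optimality conditions for minimum cost flows [1] give potentials $\pi$, with $\pi(r)=0$, such that

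- (a) if $\varphi(e)<c(e)$, then $\nabla_e\pi\le x(e)$;
- (b) if $\varphi$ uses $e$ from $u$ to $v$, then $\pi(u)-\pi(v)\ge x(e)$.

By (b), $\pi$ is nonincreasing and nonnegative along each flow path, and each such path has length at most $\pi(s)$. Thus (2.2) gives $\pi(s)\ge\theta$. Applying (a) to the new arcs gives $\pi\ge\theta$ on all of $T_i\setminus W_\theta$.

On the vertices of $H$, set
$$g=\min\{\theta,\max\{0,\pi\}\},\qquad D'=\max\{D,g\},$$
and let $D'=D$ elsewhere. Replace $D$ by $D'$ and repeat until no pair is violated.

*Termination and property 1.* An update does not change $W_{\theta'}$ for $\theta'>\theta$, and it puts $T_i$ inside $W_{\theta'}$ for every $\theta'\le\theta$. So the chosen values of $\theta$ never increase, and each scenario is chosen at most once. All numbers have polynomial size: potentials can be taken to be signed sums of lengths, and each chosen $\theta$ is $\Theta$, an earlier value of $D$, or $1-b_i/m$ for a maximum flow value $m$.

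Once $\delta(W_\theta)$ is removed, every path to $r$ avoids $W_\theta$. Property 1 follows because no pair is violated at the end.

*Property 2.* For the analysis we maintain lengths $\ell$, initially $\ell=x$, with three invariants:

- $c\cdot\ell\le c\cdot x$;
- $\nabla_eD\le\ell(e)$ for every edge $e$;
- $\ell(e)\ge x(e)$ whenever $D$ is below the most recently chosen $\theta$ at both ends of $e$.

The first two imply property 2. Since the chosen values of $\theta$ never increase, the third ensures that $\ell\ge x$ on $H$ at the start of each iteration. On the edges of $H$, we update $\ell$ to
$$\ell'(e)=\ell(e)+\frac{\varphi(e)}{c(e)}\bigl(\nabla_eg-x(e)\bigr).$$
Along every flow path, $g$ falls monotonically from $\theta$ to 0. Therefore $c\cdot\ell'-c\cdot\ell=\theta|\varphi|-x\cdot\varphi\le0$ by (2.2), and the first invariant is preserved.

Suppose $e$ has an end outside $H$. That end has $D\ge\theta$, and no value is raised above $\theta$, so $\nabla_eD'\le\nabla_eD$. The third invariant does not concern such an edge.

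For an edge of $H$ we have $\nabla_eD'\le\max\{\nabla_eD,\nabla_eg\}$ and $\nabla_eg\le\nabla_e\pi$. There are three cases.

Case 1: $\varphi(e)=0$ or $\nabla_eg=x(e)$. Then $\ell'(e)=\ell(e)\ge x(e)\ge\nabla_eg$, where we use (a) if $\varphi(e)=0$. Both remaining invariants hold.

Case 2: $\nabla_eg>x(e)$. By (a), $e$ is saturated. Hence $\ell'(e)=\ell(e)+\nabla_eg-x(e)\ge\max\{\ell(e),\nabla_eg\}$, and again both hold.

Case 3: $\varphi$ uses $e$ from $u$ to $v$, and $\nabla_eg<x(e)$. Since $\pi(v)\ge0$, condition (b) forces $\pi(u)>\theta$. Thus $D'(u)=\theta$, and the third invariant no longer concerns $e$. As $g(v)\le D'(v)\le\theta$, we get
$$\nabla_eD'\le\nabla_eg\le\ell(e)+\nabla_eg-x(e)\le\ell'(e).\qquad\square$$

## 3 Robust Min-Cut

In this section $G$ is undirected and $T_i=\{t_i\}$. For a set $S$ of scenarios, let $f(S)$ be the minimum cost of a cut separating all their terminals from $r$, and let $m_i=f(\{i\})$. The function $f$ is monotone and submodular.

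We use Lemma 2.1 only for second stage costs up to $2C$. Beyond that point there is a cheaper option. If a terminal has a cut that splits into two parts, each affordable in the second stage, we can buy just the cheaper part today. Many terminals may share one cut, so we must first decide which of them to treat together. We group terminals that are cheap to cut jointly. When this merges terminals that the optimum treats separately, we show that cutting them off completely is cheaper than the sum of their separate cuts.

### 3.1 Algorithm

Fix an optimal solution with first stage $X$ and second stage cost $C^*$. If $C^*=0$, a minimum cut separating all terminals from $r$ is optimal, and we always include this cut as a candidate. Otherwise $C^*$ lies between $\min_i\sigma_i\cdot\min_ec(e)$ and $\max_i\sigma_i\cdot c(E)$. By trying polynomially many values, we may assume that we know $C$ with $C^*\le C\le1.0001\,C^*$.

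**Algorithm for Robust Min-Cut**

$b_i\leftarrow C/\sigma_i$, $\ \lambda\leftarrow1.3837$.

1. Minimize $c\cdot x$ over $x\ge0$ subject to (2.1) for flows with $|\varphi|\le2b_i$. Apply Lemma 2.1 with $\Theta=1/2$, and make every $\delta(W_\theta)$ a candidate.
2. For each of the at most $k+1$ distinct sets $U_\beta=\{i:m_i>\beta b_i\}$ with $\beta\ge2$, do the following.
   - (a) Call $i,j\in U_\beta$ *linked* if $f(\{i,j\})\le2\lambda\min\{b_i,b_j\}$. The connected components of this relation are the *clusters*. Put $b(S)=\min_{i\in S}b_i$.
   - (b) For each cluster $S$, find a cheapest cut that separates its terminals from $r$ and uses only edges of cost at most $2b(S)$. If it exists and costs at most $3b(S)$, call $S$ *splittable*. In that case split the cut into two parts of cost at most $2b(S)$ each, and let $P(S)$ be the cheaper part.
   - (c) Choose a family $\mathcal S$ of splittable clusters minimizing $\sum_{S\in\mathcal S}c(P(S))+f(U_\beta\setminus\bigcup\mathcal S)$, and call the minimum $F(\beta)$. Form a candidate from the sets $P(S)$, $S\in\mathcal S$, and a minimum cut for $U_\beta\setminus\bigcup\mathcal S$.
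3. Return the candidate of least total cost.

The split in step 2(b) always exists. If some edge of the cut costs at least $b(S)$, let it form one part. Otherwise add edges to one part until its cost reaches $b(S)$ or no edges remain. In both cases each part costs at most $2b(S)$.

Step 2(c) is one minimum cut computation. Add to $G$ a source, and a node for each cluster $S$ with arcs of infinite capacity to the terminals of $S$. The arc from the source to this node has capacity $c(P(S))$ if $S$ is splittable, and infinite capacity otherwise. A minimum cut between the source and $r$ has value $F(\beta)$. The whole algorithm therefore runs in polynomial time.

**Second Stage.** Let $A$ be the cost of the output, and consider the candidate built from $U_\beta$. A scenario outside $U_\beta$ pays at most $\sigma_im_i\le\beta C$. A scenario in a cluster $S\in\mathcal S$ pays at most $2\sigma_ib(S)\le2C$, and the other scenarios pay nothing. Hence
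$$A\le F(\beta)+\beta C\qquad\text{for all }\beta\ge2. \tag{3.1}$$

**The Regions of the Optimum.** Let $p(Q)=c(\delta(Q)\setminus X)$. For $i\in U_2$, let $Q_i$ be a set of fewest vertices that minimizes $p$ subject to $t_i\in Q_i$ and $r\notin Q_i$. Then $p(Q_i)\le b_i$. The next lemma is essentially Lemma 2.1 of [5].

**Lemma 3.1.** *The family $\mathcal Q=\{Q_i:i\in U_2\}$ is laminar. Moreover, for $i,j\in U_2$, if $t_j\in Q_i$ then $Q_j\subseteq Q_i$.*

*Proof.* Suppose $t_j\in Q_i$. Submodularity and $p(Q_i\cup Q_j)\ge p(Q_i)$ give $p(Q_i\cap Q_j)\le p(Q_j)$, so $Q_j\subseteq Q_i$ by the choice of $Q_j$.

Now suppose neither set contains the other's terminal. Undirected cut functions satisfy $p(Q_i\setminus Q_j)+p(Q_j\setminus Q_i)\le p(Q_i)+p(Q_j)$. So both differences are minimizers, and $Q_i\cap Q_j=\emptyset$. □

For each distinct $Q\in\mathcal Q$, the *region* $R$ of $Q$ is obtained by removing from $Q$ all members of $\mathcal Q$ properly contained in it. Put
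$$a_R=c(\delta(R)),\qquad y_R=p(Q).$$
The regions partition $Z=\bigcup\mathcal Q$. By Lemma 3.1, $t_i$ lies in the region of $Q_i$. Therefore
$$y_R\le b_i\quad\text{and}\quad a_R\ge m_i\qquad\text{whenever } i\in U_2,\ t_i\in R. \tag{3.2}$$
Every region contains such a terminal, so $a_R>2y_R$.

The next lemma divides the cost of $X$ between the two steps of the algorithm.

**Lemma 3.2.** *The vector $x$ of step 1 satisfies $c\cdot x+\sum_R(a_R/2-y_R)\le c(X)$.*

*Proof.* Let $X'$ consist of the edges of $X$ with no end in $Z$. Define $x'$ to be 1 on $X'$, $1/2$ on $\delta(Z)$, and 0 elsewhere. We claim that $x'$ is feasible in step 1. Let $\varphi$ be a flow of any scenario $i$ with $|\varphi|\le2b_i$.

If $t_i\in Z$, every path crosses $\delta(Z)$, so $x'\cdot\varphi\ge|\varphi|/2\ge|\varphi|-b_i$.

If $t_i\notin Z$, a path that meets $X$ either meets $X'$ or crosses $\delta(Z)$ twice, so its length is at least 1. The paths avoiding $X$ carry at most $b_i$ in total. This proves the claim, and hence
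$$c\cdot x\le c(X')+\tfrac12c(\delta(Z)).$$

Next, partition $V$ into the regions and $V\setminus Z$. The edges between different parts cost $\frac12c(\delta(Z))+\frac12\sum_Ra_R$ in total. Each of them has an end in $Z$ and belongs to $\delta(Q)$ for some $Q\in\mathcal Q$. Thus
$$\tfrac12c(\delta(Z))+\tfrac12\sum_Ra_R\le c(X\setminus X')+\sum_Ry_R.$$
Adding the two inequalities proves the lemma. □

**The First Stage of Step 2.** Call a region *narrow* if $a_R\le2\lambda y_R$, and *wide* otherwise. Call it *active at $\beta$* if it contains $t_i$ for some $i\in U_\beta$. By (3.2), a region active at $\beta$ has $a_R>\beta y_R$. Define
$$h_R(\beta)=\begin{cases}0&\text{if $R$ is not active at }\beta,\\ a_R&\text{if $R$ is active and wide,}\\ a_R-(\beta-\lambda)y_R&\text{if $R$ is active and narrow.}\end{cases}$$

**Lemma 3.3.** *For $2\le\beta\le2\lambda$, we have $F(\beta)\le\sum_Rh_R(\beta)$.*

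*Proof.* For an active region $R$, let $S_R=\{i\in U_\beta:t_i\in R\}$. These sets partition $U_\beta$, and $f(S_R)\le a_R$. Call two distinct active regions $R,R'$ *adjacent* if a member of $S_R$ is linked to a member of $S_{R'}$. Call an active region *free* if it is narrow and has no adjacent region.

First let $R$ be free, and let $Q$ be the set whose region it is. Any two members of $S_R$ are linked, because $f(S_R)\le2\lambda y_R\le2\lambda b(S_R)$. So $S_R$ is a cluster. To show that it is splittable, we bound the cost of each edge of $\delta(R)$.

- An edge of $\delta(R)\setminus X$ lies in $\delta(Q_j)$ for some $Q_j\subseteq Q$. Since $Q$ also separates $t_j$ from $r$, the edge costs at most $p(Q_j)\le p(Q)=y_R$.
- The set $R$ contains a terminal $t_i$ with $Q_i=Q$, so $p(R)\ge y_R$. Hence the edges of $\delta(R)\cap X$ cost at most $a_R-y_R\le(2\lambda-1)y_R\le2y_R$ altogether.

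Thus every edge of $\delta(R)$ costs at most $2b(S_R)$, and $a_R\le3b(S_R)$. It follows that $S_R$ is splittable and $c(P(S_R))\le a_R/2$. This is at most $h_R(\beta)$, since $a_R/2\ge\beta y_R/2\ge(\beta-\lambda)y_R$.

We take $\mathcal S=\{S_R:R\text{ free}\}$. Let $\mathcal B$ be the set of the other active regions. It remains to bound $f(\bigcup_{R\in\mathcal B}S_R)$.

For disjoint scenario sets $B\ni i$ and $B'\ni j$, submodularity gives
$$f(B\cup\{j\})-f(B)\le f(\{i,j\})-m_i,\qquad f(B\cup B')-f(B\cup\{j\})\le f(B')-m_j.$$
Adding these, we obtain
$$f(B\cup B')\le f(B)+f(B')-\bigl(m_i+m_j-f(\{i,j\})\bigr). \tag{3.3}$$
If $i\in S_R$ and $j\in S_{R'}$ are linked, then $f(\{i,j\})\le\lambda(b_i+b_j)$, and so
$$m_i+m_j-f(\{i,j\})\ge(\beta-\lambda)(b_i+b_j)\ge(\beta-\lambda)(y_R+y_{R'}). \tag{3.4}$$

Take a spanning tree of each component of the adjacency graph on $\mathcal B$. Starting from the sets $S_R$, merge sets along the tree edges one at a time. By (3.3) and (3.4), the edge $RR'$ lowers the sum of the $f$-values by at least $(\beta-\lambda)(y_R+y_{R'})$.

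Every narrow region in $\mathcal B$ has an adjacent region, which cannot be free. Hence it is incident to a tree edge. Using subadditivity of $f$ across the components, we conclude that
$$f\Bigl(\bigcup_{R\in\mathcal B}S_R\Bigr)\le\sum_{R\in\mathcal B}a_R-(\beta-\lambda)\sum_{\text{narrow }R\in\mathcal B}y_R=\sum_{R\in\mathcal B}h_R(\beta).\qquad\square$$

**Averaging over the Threshold.** Let $\bar\beta=2+\lambda\ln\lambda\approx2.449$, which is less than $2\lambda$, and let
$$\mu(\beta)=\frac1{2\lambda}\,\mathrm e^{-(\beta-2)/\lambda}.$$
Direct integration gives
$$\int_2^{\bar\beta}\mu(\beta)\,d\beta=\frac12-\frac1{2\lambda},\qquad\int_2^{\bar\beta}\beta\mu(\beta)\,d\beta=\frac{1+\lambda-2/\lambda-\ln\lambda}2<0.3068<1-\ln2. \tag{3.5}$$

**Lemma 3.4.** *Every region satisfies $\int_2^{\bar\beta}h_R(\beta)\mu(\beta)\,d\beta\le a_R/2-y_R$.*

*Proof.* If $R$ is wide, (3.5) bounds the integral by $a_R/2-a_R/(2\lambda)\le a_R/2-y_R$.

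If $R$ is narrow, then $y_R>0$. Put $\tau=a_R/y_R>2$. The region is active only for $\beta<\tau$, so the integral is at most
$$y_R\int_2^\tau(\tau-\beta+\lambda)\mu(\beta)\,d\beta=\frac{y_R}2\Bigl[-(\tau-\beta)\,\mathrm e^{-(\beta-2)/\lambda}\Bigr]_2^\tau=\frac{a_R}2-y_R.\qquad\square$$

**Proof of Theorem 1.1.** The candidates of step 1 give $A\le c(\delta(W_\theta))+C/(1-\theta)$ for $\theta\in(0,1/2]$. Integrating and using Lemma 2.1,
$$\tfrac12A\le c\cdot x+C\ln2.$$
Next, integrate (3.1) against $\mu$ over $[2,\bar\beta]$. Lemmas 3.3 and 3.4, together with (3.5), give
$$\Bigl(\frac12-\frac1{2\lambda}\Bigr)A\le\sum_R\Bigl(\frac{a_R}2-y_R\Bigr)+(1-\ln2)\,C.$$
Adding these inequalities and applying Lemma 3.2 yields $(1-\frac1{2\lambda})A\le c(X)+C\le1.0001\cdot\mathsf{OPT}$. Therefore
$$A\le\frac{2.7674}{1.7674}\cdot1.0001\cdot\mathsf{OPT}\le1.566\cdot\mathsf{OPT}.\qquad\square$$

## 4 Hardness of the Generalized Versions

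We use the following case of a theorem of Guruswami and Lee, obtained by setting both of its integer parameters to $q$.

**Theorem 4.1.** [8] *Fix an integer $q\ge2$ and $\eta>0$. Given a $q^2$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish between the following cases.*

- *Yes: the vertices can be colored with $q$ colors so that every hyperedge has at least $q-1$ vertices of each color.*
- *No: every set of at least $\eta n$ vertices contains a hyperedge.*

**Proof of Theorem 1.3.** Fix a large $q$, and let $\eta=1/q$, $j_0=\lceil q/\mathrm e\rceil$ and $\tau_j=q/j$. We build a star centered at $r$ in which all scenarios have inflation factor $\sigma=n\cdot q!$.

For $j_0\le j<q$, *block $j$* consists of $q^2\cdot q!/(j+1)$ copies of the hypergraph. Each vertex of a copy is a leaf whose edge costs $\tau_j/(q^2\sigma)$, and each hyperedge of a copy is a scenario. The edges of block $j$ cost $\tau_j/(j+1)=\tau_j-\tau_{j+1}$ in total. A scenario of this block pays $\tau_j$ if none of its edges is bought in the first stage.

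We also add $\sigma$ *extra* leaves with edges of cost $1/\sigma$, each forming a scenario by itself. For fixed $q$, the instance has polynomial size.

In the Yes case, buy the $q-j$ smallest color classes in every copy of block $j$. The first stage costs at most
$$\sum_{j=j_0}^{q-1}\Bigl(1-\frac1{\tau_j}\Bigr)(\tau_j-\tau_{j+1})=\tau_{j_0}-1-\sum_{j=j_0}^{q-1}\frac1{j+1}, \tag{4.1}$$
which tends to $\mathrm e-2$ as $q\to\infty$. A scenario of block $j$ has at most $q^2-(q-j)(q-1)\le(j+1)q$ edges left, so it pays at most $1+1/j$. An extra leaf pays 1. Hence $\mathsf{OPT}\le\mathrm e-1+o(1)$.

In the No case, consider any first stage. Call a block *open* if at least an $\eta$ fraction of its edges is not bought. Some copy in an open block $j$ contains a hyperedge with no edge bought, so the second stage costs at least $\tau_j$. If $j$ is the smallest index of an open block, the total cost is at least
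$$(1-\eta)(\tau_{j_0}-\tau_j)+\tau_j\ge(1-\eta)\tau_{j_0}.$$
If no block is open, the blocks cost at least $(1-\eta)(\tau_{j_0}-1)$ in the first stage, and the extra leaves force a further cost of 1 in one of the two stages. In both cases $\mathsf{OPT}\ge(1-\eta)\tau_{j_0}=\mathrm e-o(1)$. Taking $q$ large proves the claim for stars.

For directed graphs, orient the star toward $r$. Replace each scenario $T_i$ by a new terminal $t_i$, with an arc $(t_i,v)$ of cost $c(v,r)$ for each $v\in T_i$. In any solution, $(t_i,v)$ can be replaced by $(v,r)$ in the same stage, without losing feasibility or raising the cost. So the optimum is unchanged. □

A simpler form of this construction shows that the linear program of Section 2 has integrality gap $\mathrm e/(\mathrm e-1)$ even for robust min-cut on stars. Take $\sigma=q!$ and keep the extra leaves. Let block $j$ consist of $\sigma/(j+1)$ leaves with edges of cost $\tau_j/\sigma$, each a scenario by itself. The argument for the No case, with a block called open if any of its edges is not bought, gives $\mathsf{OPT}\ge\tau_{j_0}$. On the other hand, $C=1$ and $x=1-1/\tau_j$ on block $j$ (zero on the extra leaves) is feasible. By (4.1), its value is $\mathrm e-1+o(1)$.

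## 5 Conclusion

We have lowered the approximation factor for robust min-cut from 2 to 1.566. We have also shown that, unless P = NP, $\mathrm e/(\mathrm e-1)$ is the exact threshold once directed edges or terminal sets are allowed. The threshold for the original problem remains open, and we do not expect 1.566 to be tight. Our partial purchases are used only when the second stage may cost at least $2C$, because the terms $a_R/2-y_R$ in Lemma 3.2 can be negative for cheaper scenarios. A way to charge partial purchases below $2C$ would be a natural next step. We have not addressed the robust shortest path problem of [5].
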